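\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}


\begin{document}
\title[Endpoint convergence by change of measure]
{A Change-of-Measure Proof of Endpoint Convergence for Generative Diffusion Models}
\author{Claude}
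\date{Autonomous unpublished manuscript}

\begin{abstract}
A diffusion model is usually started from a law that differs from the
noised data. For the exact score of a compactly supported data measure,
Liu and Zuazua proved that the generated laws still converge to a measure
carried by the data support. The convergence holds in the $2$-Wasserstein
distance at rate $\sqrt t$, with an explicit constant, for both
deterministic and stochastic generation.

We give a short proof of this theorem, with the same constant and weaker
hypotheses. Changing the terminal law only reweights the trajectories, and
the theorem follows from two applications of Young's inequality to the
weight. Relative entropy is evaluated at the terminal time alone. The
proof therefore needs no entropy dissipation identity and no regularity of
the generated laws. The same construction gives brief proofs of the
$L^p$ estimate and of the trajectory theorem of Liu and Zuazua.
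\end{abstract}
\maketitle

\section{Introduction}

Score-based generative models \cite{Song} add noise to a data distribution
and then remove it by following the score of the noised density backward in
time. The noised data cannot be sampled without knowing the data, so the
backward evolution starts from a substitute, typically a Gaussian. The
score may also blow up as the noise vanishes. One therefore has to ask
whether the generated laws have a limit, where that limit lives, and how
fast it is reached. Liu and Zuazua \cite{LZ} answered these questions for
the exact score. The purpose of this note is to simplify their proof.

\subsection{Formulation of the problem}
Throughout, $T>0$, $\epsilon\geq0$, and $u_0$ is a probability measure on
$\R^d$ with compact support $S\subset\{|x|\leq R\}$. Its heat flow and score
are
\[
 u(\cdot,t)=G_t*u_0,\qquad s=\nabla\log u,\qquad
 G_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/(4t)}.
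\]
Given a probability measure $v_T$, the generated laws $v(t)$ solve the
backward Fokker--Planck (FP) equation
\begin{equation}\label{eq:FP}
 \mathcal Fv:=\partial_tv+\epsilon\Delta v-(1+\epsilon)\dv(sv)=0
 \quad\text{in }\R^d\times(0,T),\qquad v(T)=v_T.
\end{equation}
As in \cite{LZ}, a solution is a narrowly continuous curve of probability
measures on $(0,T]$ with $v(T)=v_T$ and
\begin{equation}\label{eq:weak}
 \int_0^T\!\!\int_{\R^d}
 \bigl(-\partial_t\phi+\epsilon\Delta\phi
       +(1+\epsilon)\langle s,\nabla\phi\rangle\bigr)\,dv(t)\,dt=0,
 \qquad \phi\in\mathcal D:=C_c^\infty(\R^d\times(0,T)).
\end{equation}
We identify densities with the measures they define. The space of
probability measures with finite second moment is $\mathcal P_2(\R^d)$, its
Wasserstein distance is $W_2$, and
$\KL(\mu\|\nu)=\int\log(d\mu/d\nu)\,d\mu$.

\subsection{Main results}
Theorem~\ref{thm:main} contains the endpoint theorem
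\cite[Thm.~3.1]{LZ}. With $K_T=\KL(v_T\|u(T))$, it gives a limit
$v_0^*\ll u_0$ such that
\[
 W_2\bigl(v(t),v_0^*\bigr)\leq
 \Bigl(2\sqrt{2K_T+d\log2}+\sqrt{\epsilon K_T}\Bigr)\sqrt t,
 \qquad 0<t\leq T.
\]
It also gives $u_0\ll v_0^*$ whenever $v_T>0$ almost everywhere, without
the growth condition on $\log v_T$ imposed in \cite{LZ}.

The proof compares two measures on trajectories: $\PP$, for the process
started from $u(T)$, and $\QQ$, for the process started from $v_T$. The
density $d\QQ/d\PP$ has entropy $K_T$, so exponential moments under $\PP$
bound expectations under $\QQ$. We use two such moments, one for each term
of the constant. The first is a Gaussian integral, and the second comes
from one application of It\^o's formula. The statements about supports
follow by comparing the null sets of $\PP$ and $\QQ$.

The other two main theorems of \cite{LZ} are recovered as
Propositions~\ref{prop:Lp} and~\ref{prop:traj}. They play no part in the
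proof of Theorem~\ref{thm:main}.

\subsection{Related work and our contribution}\leavevmode

\smallskip
\noindent\textit{The original proof.}
The argument of \cite{LZ} is the only earlier proof of the quantitative
statement that we know. It rests on the dissipation identity for
$t\mapsto\KL(v(t)\|u(t))$. That identity is justified through smoothness and
positivity of $v$, convex truncations of the entropy, spatial cutoffs, and
a strong $L^1$ trace at $t=T$; see
\cite[Lem.~5.3 and Apps.~A--B]{LZ}. The limit is then identified through
joint lower semicontinuity of the entropy and a second contraction
estimate, for $\KL(u(t)\|v(t))$.

None of these steps appears below. We keep three ideas from \cite{LZ}: the
exponential moment of the score, the passage from a continuity equation to
a $W_2$ bound, and the finite-mean-length argument, used there for
$\epsilon=0$. All the estimates are proved here.

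\medskip
\noindent\textit{Change of the terminal law.}
Pidstrigach \cite[Thm.~1]{Pid} proved almost sure convergence for the
time-reversed diffusion, which is the case $\epsilon=1$. He also showed that
absolute continuity and equivalence of terminal laws pass to the endpoint.
Step~3 of our proof carries his conclusion over to every $\epsilon\geq0$.
His theorem contains no rate.

\medskip
\noindent\textit{Entropy on path space.}
The tools in Step~4 are classical. The principle that finite entropy on
path space gives velocities of finite energy is due to F\"ollmer \cite{Fol};
see also \cite{CCGL}. Obtaining such a velocity from exponential test
functionals and the Riesz theorem is the method of \cite{DG,CL}. Cancelling
the Laplacian between a forward and a backward formula is the idea behind
the Lyons--Zheng decomposition \cite{LyZ}. The Feynman--Kac change of
variables in Lemma~\ref{lem:FK} is known for diffusion models from
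\cite{HLC}. Our contribution is to combine these ideas so that they give the
exact constant of \cite{LZ} directly from \eqref{eq:weak}, with no appeal to
a time-reversal theorem or to Girsanov's theorem.

\medskip
\noindent\textit{Deterministic trajectories.}
Besides \cite{LZ}, convergence of trajectories is studied in \cite{Wan}
under regularity assumptions on the data, and in \cite{Bap} for empirical
data. Our proof of Proposition~\ref{prop:traj} uses the familiar
variation-of-constants form of the generative ODE.

\subsection{Organization}
Section~\ref{sec:flow} constructs the generative flow and states the two
textbook results that we quote. The results are stated in
Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.
Section~\ref{sec:conclusion} contains closing comments.

\section{The generative flow}\label{sec:flow}

\subsection{Construction}
Let $d\pi_{x,t}(y)=G_t(x-y)\,du_0(y)/u(x,t)$. This is a probability measure
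on $S$; call its mean $m(x,t)$ and its covariance matrix $\Sigma(x,t)$.
Differentiating $G_t*u_0$ twice gives
\begin{equation}\label{eq:score}
 s=\frac{m-x}{2t},\qquad
 \nabla s=-\frac{I_d}{2t}+\frac{\Sigma}{4t^2},\qquad
 |m|\leq R,\qquad 0\preceq\Sigma\preceq R^2I_d.
\end{equation}
So $s$ is smooth, and it is Lipschitz in $x$ uniformly for $t$ in compact
subsets of $(0,T]$.

Let $(B_t)_{0\leq t\leq T}$ be a standard Brownian motion in $\R^d$, with
law $\WW$. For each $x\in\R^d$ and each continuous path $B$, define
$X_t=X_t^x$ by
\begin{equation}\label{eq:SDE}
 X_t=x+(1+\epsilon)\int_t^Ts(X_r,r)\,dr-\sqrt{2\epsilon}\,(B_T-B_t),
 \qquad 0<t\leq T.
\end{equation}
This is an ODE with a Lipschitz field for $X_t-\sqrt{2\epsilon}B_t$. Hence
$x\mapsto X_t^x$ is a $C^1$ diffeomorphism of $\R^d$. By Liouville's formula,
the substitution $y=X_t^x$ satisfies
\begin{equation}\label{eq:jac}
 dx=J_t\,dy,\qquad
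 J_t=\exp\Bigl(-(1+\epsilon)\int_t^T\dv s(X_r^x,r)\,dr\Bigr).
\end{equation}
On pairs $(x,B)$ we consider the two probability measures
\[
 \PP=u(T)\otimes\WW,\qquad \QQ=v_T\otimes\WW.
\]
Since $\tau\mapsto B_{T-\tau}-B_T$ is a Brownian motion, \eqref{eq:SDE} is
the generative SDE of \cite{LZ} in the time $\tau=T-t$. By It\^o's formula,
the laws of $X_t$ under $\QQ$ form a solution of \eqref{eq:FP}.

\subsection{Two classical results}
The following two results are also used in \cite{LZ}.

\medskip
\noindent\textbf{(A) Uniqueness}
\cite[Thm.~9.4.3 and Sect.~9.8]{BKRS}.
\emph{If $\epsilon\geq0$ and the field $s$ is smooth and Lipschitz in $x$,
uniformly for $t$ in compact subsets of $(0,T]$, then \eqref{eq:FP} has at
most one solution.}

\smallskip
Its only role is to tell us that \emph{the} solution $v(t)$ is the law of
$X_t$ under $\QQ$.

\medskip
\noindent\textbf{(B) Continuity equation} \cite[Thm.~8.3.1]{AGS}.
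\emph{Let $\mu:(0,T)\to\mathcal P_2(\R^d)$ be narrowly continuous and solve
$\partial_t\mu+\dv(b\mu)=0$ in distributions, where $b$ is Borel and
$t\mapsto\|b(\cdot,t)\|_{L^2(\mu(t))}$ is integrable. Then}
\[
 W_2\bigl(\mu(a),\mu(t)\bigr)\leq\int_a^t\|b(\cdot,r)\|_{L^2(\mu(r))}\,dr,
 \qquad 0<a<t<T.
\]

\section{Small-time asymptotics}\label{sec:results}

\subsection{Endpoint convergence}

\begin{thm}[Endpoint convergence and support]\label{thm:main}
Suppose that $v_T\in\mathcal P_2(\R^d)$ has a density with
$\int v_T|\log v_T|\,dx<\infty$, and let $v$ solve \eqref{eq:FP}. Then
$K_T:=\KL(v_T\|u(T))$ is finite. Put
\[
 C_0:=\sqrt{2K_T+d\log2},\qquad C_T:=2C_0+\sqrt{\epsilon K_T}.
\]
There is a measure $v_0^*\in\mathcal P_2(\R^d)$ with the following
properties.
\begin{enumerate}
\item[\emph{(i)}] $W_2(v(t),v_0^*)\leq C_T\sqrt t$ for all $0<t\leq T$.
\item[\emph{(ii)}] $v_0^*\ll u_0$ and $\supp v_0^*\subset S$. If $v_T>0$
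almost everywhere, then also $u_0\ll v_0^*$ and $\supp v_0^*=S$.
\item[\emph{(iii)}] Under $\QQ$, the process $X_t$ converges almost surely
as $t\to0^+$, and its limit has law $v_0^*$.
\end{enumerate}
\end{thm}

\begin{proof}
See Section~\ref{sec:proof-main}.
\end{proof}

\begin{rem}[Comparison of hypotheses]
In \cite[Thm.~3.1]{LZ}, the density $v_T$ is positive throughout, and the
second half of (ii) requires in addition that
$|\log v_T(x)|\leq C(1+|x|^q)$. The constant $C_T$ is the same as here.
In our proof, the entropy and moment assumptions serve only to make $K_T$
finite.
\end{rem}

\begin{rem}[The constant can be attained]
Take $\epsilon=0$, $u_0=\delta_0$ and $v_T=G_{2T}$. Then
$X_t=\sqrt{t/T}\,x$, so $W_2(v(t),\delta_0)=2\sqrt{dt}$. Moreover,
$2K_T=d(1-\log2)$, so $C_T=2\sqrt d$ and (i) is an equality.
\end{rem}

\subsection{Two further consequences of the flow}
The next statements are Theorems~2.2 and~3.7 of \cite{LZ}.

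\begin{prop}[$L^p$ estimate]\label{prop:Lp}
If $1\leq p<\infty$ and $v_T$ is a probability density in $L^p(\R^d)$, then
$v\in C((0,T];L^p(\R^d))$ and
\[
 \|v(t)\|_{L^p}\leq(T/t)^{\frac{d(1+\epsilon)(p-1)}{2p}}\|v_T\|_{L^p},
 \qquad 0<t\leq T.
\]
\end{prop}

\begin{prop}[Deterministic trajectories]\label{prop:traj}
Let $\epsilon=0$.
\begin{enumerate}
\item[\emph{(i)}] For Lebesgue-almost every $x$, the trajectory $X_t^x$
tends to a point of $S$ as $t\to0^+$.
\item[\emph{(ii)}] For all $x$ and $0<t\leq T$, one has
$\dist(X_t^x,\conv S)\leq\sqrt{t/T}\,\dist(x,\conv S)$.
\item[\emph{(iii)}] If $S$ is finite and $X_t^x\to y\in S$, then
$|X_t^x-y|\leq C\sqrt t$ on $(0,T]$, with $C=C(u_0,x,T)$.
\end{enumerate}
\end{prop}

Both propositions are proved in Section~\ref{sec:proof-other}.

\section{Proofs of main results}\label{sec:proofs}

\subsection{A Feynman--Kac inequality}
For $\phi\in\mathcal D$, set
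\[
 V_\phi:=\partial_t\phi+\epsilon\Delta\phi
 +(\epsilon-1)\langle s,\nabla\phi\rangle+\epsilon|\nabla\phi|^2.
\]
Since $\partial_tu=\Delta u$ and $su=\nabla u$, the product rule gives
$\mathcal F(e^\phi u)=V_\phi\,e^\phi u$.

\begin{lem}\label{lem:FK}
Under $\PP$, the law of $X_t$ is $u(t)$ for every $0<t\leq T$, and
\begin{equation}\label{eq:FK}
 \E_\PP\exp\Bigl(-\int_0^TV_\phi(X_r,r)\,dr\Bigr)\leq1,
 \qquad\phi\in\mathcal D.
\end{equation}
\end{lem}

\begin{proof}
Fix $0<t<T$ and put $\rho=e^\phi u$, so that $\rho(T)=u(T)$. For
$y\in\R^d$, let $Y=Y^y$ solve the forward equation
\[
 dY_r=-(1+\epsilon)s(Y_r,r)\,dr+\sqrt{2\epsilon}\,dB_r
 \quad\text{on }[t,T],\qquad Y_t=y,
\]
and define
\[
 M_r^y=\rho(Y_r,r)\exp\Bigl(-\int_t^r
   \bigl[(1+\epsilon)\dv s+V_\phi\bigr](Y_q,q)\,dq\Bigr).
\]
By It\^o's formula, the drift of $M^y$ is the exponential factor times
$(\mathcal F\rho-V_\phi\rho)(Y_r,r)=0$. Thus $M^y$ is a positive local
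martingale, and $\E_\WW M_T^y\leq\rho(y,t)$.

Now fix the path $B$. If $y=X_t^x$, then $X^x=Y^y$ on $[t,T]$, because both
solve the same ODE. For Borel $f\geq0$, the substitution \eqref{eq:jac}
therefore gives
\[
 \int f(X_t^x)\,e^{-\int_t^TV_\phi(X_r^x,r)\,dr}\,u(x,T)\,dx
 =\int f(y)\,M_T^y\,dy.
\]
Averaging over $B$, we obtain
\[
 \E_\PP\Bigl[f(X_t)\,e^{-\int_t^TV_\phi(X_r,r)\,dr}\Bigr]
 \leq\int f(y)\,e^{\phi(y,t)}u(y,t)\,dy.
\]
For $\phi=0$, this says that the law of $X_t$ is at most $u(t)$. Both have
mass one, so they are equal. For \eqref{eq:FK}, take $f=1$ and choose $t$ so
small that $\phi$ vanishes on $\R^d\times(0,t]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}\leavevmode

\step{Step 1 (Change of measure).}
The function $(4\pi T)^{d/2}u(x,T)$ lies between $e^{-(|x|+R)^2/(4T)}$ and
$1$. Hence $|\log u(x,T)|\leq C(1+|x|^2)$, and the assumptions on $v_T$ give
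$K_T<\infty$. We have $\QQ=g\,\PP$, where $g=v_T(x)/u(x,T)$ and
$\E_\PP[g\log g]=K_T$. For any random variable $F$ that is bounded below,
\begin{equation}\label{eq:young}
 \E_\PP\,e^F\leq A\quad\Longrightarrow\quad\E_\QQ F\leq K_T+\log A.
\end{equation}
This is the Donsker--Varadhan inequality. It follows by integrating Young's
inequality $gz\leq g\log g-g+e^z$ against $\PP$, with $z=F-\log A$.

\step{Step 2 (The score along the trajectories).}
By \eqref{eq:score}, $s(x,t)$ is the mean of $(y-x)/(2t)$ under
$\pi_{x,t}$. Lemma~\ref{lem:FK} and Jensen's inequality give
\[
 \E_\PP\,e^{t|s(X_t,t)|^2/2}
 \leq\iint e^{|x-y|^2/(8t)}\,G_t(x-y)\,dx\,du_0(y)=2^{d/2}.
\]
By \eqref{eq:young},
\begin{equation}\label{eq:L2}
 \|s(\cdot,t)\|_{L^2(v(t))}\leq C_0/\sqrt t,\qquad 0<t\leq T.
\end{equation}
Since $|x|\leq R+2t|s(x,t)|$, this also shows that
$v(t)\in\mathcal P_2(\R^d)$.

\step{Step 3 (The endpoint).}
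Applied with $v_T=u(T)$, the bound \eqref{eq:L2} yields
$\E_\PP\int_0^T|s(X_t,t)|\,dt<\infty$. By \eqref{eq:SDE}, the limit
$X_0=\lim_{t\to0^+}X_t$ exists $\PP$-almost surely, and so also
$\QQ$-almost surely. Its law under $\PP$ is the narrow limit of $u(t)$,
namely $u_0$. Define $v_0^*$ to be its law under $\QQ$. Then (iii) holds, and
$v(t)\to v_0^*$ narrowly.

From $\QQ\ll\PP$ we get $v_0^*\ll u_0$. Thus $v_0^*$ is carried by $S$ and
belongs to $\mathcal P_2(\R^d)$. If $v_T>0$ almost everywhere, then
$\PP\ll\QQ$, so $u_0\ll v_0^*$ and the supports coincide. This proves (ii).

\step{Step 4 (The rate).}
Let $d\sigma=dv(t)\,dt$ on $\R^d\times(0,T)$, and write $\|\cdot\|$ for the
norm of $L^2(\sigma;\R^d)$. For $\phi\in\mathcal D$, put
\[
 \ell(\phi)=\int\bigl(\langle s,\nabla\phi\rangle-\partial_t\phi\bigr)\,d\sigma.
\]
The function $V_\phi$ is bounded, so \eqref{eq:FK} and \eqref{eq:young} give
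$-\int V_\phi\,d\sigma\leq K_T$. Add the weak formulation \eqref{eq:weak} to
this inequality. The Laplacians cancel, leaving
\begin{equation}\label{eq:quadratic}
 2\ell(\phi)-\epsilon\|\nabla\phi\|^2\leq K_T.
\end{equation}
This holds with $\lambda\phi$ in place of $\phi$ for every real $\lambda$.
Therefore
\[
 |\ell(\phi)|\leq\sqrt{\epsilon K_T}\,\|\nabla\phi\|,
\]
including when $\epsilon\|\nabla\phi\|^2=0$. By the Riesz theorem, there is a
Borel field $w$ with $\|w\|\leq\sqrt{\epsilon K_T}$ and
$\ell(\phi)=\int\langle w,\nabla\phi\rangle\,d\sigma$ for all
$\phi\in\mathcal D$. In other words,
\[
 \partial_tv+\dv\bigl((w-s)v\bigr)=0.
\]
By \eqref{eq:L2} and the Cauchy--Schwarz inequality in time,
\[
 \int_0^t\|(w-s)(\cdot,r)\|_{L^2(v(r))}\,dr
 \leq\sqrt t\,\|w\|+\int_0^t\frac{C_0}{\sqrt r}\,dr\leq C_T\sqrt t,
 \qquad 0<t\leq T.
\]
Hence (B) gives $W_2(v(a),v(t))\leq C_T\sqrt t$ for $0<a<t<T$. Since $W_2$ is
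lower semicontinuous under narrow convergence, we may let $a\to0^+$, and
then $t\to T^-$ to include $t=T$. This proves (i). \qed

\subsection{Proofs of Propositions~\ref{prop:Lp} and~\ref{prop:traj}}
\label{sec:proof-other}

\begin{proof}[Proof of Proposition~\ref{prop:Lp}]
The trace of the second identity in \eqref{eq:score} gives the Li--Yau bound
$\dv s\geq-d/(2t)$. Hence $J_t\leq(T/t)^{d(1+\epsilon)/2}$ for every $x$ and
every path $B$. For fixed $B$, the image of $f\,dx$ under $x\mapsto X_t^x$
has the density $U_tf$ defined by $(U_tf)(X_t^x)=f(x)J_t$. By \eqref{eq:jac},
\[
 \|U_tf\|_{L^p}^p=\int|f|^pJ_t^{p-1}\,dx
 \leq(T/t)^{d(1+\epsilon)(p-1)/2}\|f\|_{L^p}^p.
\]
Since $v(t)=\E_\WW[U_tv_T]$, Minkowski's inequality proves the estimate.

If $f\in C_c(\R^d)$, then $U_tf$ is jointly continuous in space and time,
and its support stays bounded locally in $t$. So $t\mapsto U_tf$ is
continuous in $L^p$. The bound above extends this to every $f\in L^p$, and
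then to $\E_\WW[U_tv_T]$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:traj}]
Step~3 shows that $X_0$ exists and lies in $S$ for $u(T)$-almost every $x$.
As $u(T)>0$, this gives (i). For any $y\in\R^d$, integrating
$\dot X_t=(X_t-m(X_t,t))/(2t)$ yields
\begin{equation}\label{eq:duhamel}
 \frac{X_t-y}{\sqrt t}
 =\frac{x-y}{\sqrt T}+\int_t^T\frac{m(X_r,r)-y}{2r^{3/2}}\,dr.
\end{equation}
Taking $y=0$ and using $m\in\conv S$, we find
$X_t\in\sqrt{t/T}\,x+(1-\sqrt{t/T})\conv S$. This implies (ii).

In the setting of (iii), each $z\in S\setminus\{y\}$ satisfies
\[
 \pi_{X_r,r}(\{z\})\leq\frac{u_0(\{z\})}{u_0(\{y\})}
 \exp\Bigl(-\frac{|X_r-z|^2-|X_r-y|^2}{4r}\Bigr),
\]
and $|X_r-z|^2-|X_r-y|^2\to|y-z|^2>0$ as $r\to0^+$. Thus
$|m(X_r,r)-y|=O(e^{-c/r})$ for some $c>0$, and the right-hand side of
\eqref{eq:duhamel} is bounded on $(0,T]$.
\end{proof}

\section{Conclusions and perspectives}\label{sec:conclusion}

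Steps~1--3 already give the square-root rate. Indeed, coupling $X_t$ with
$X_0$ through \eqref{eq:SDE} and using \eqref{eq:L2}, we get
\[
 W_2\bigl(v(t),v_0^*\bigr)\leq
 \bigl(2(1+\epsilon)C_0+\sqrt{2\epsilon d}\,\bigr)\sqrt t.
\]
For $\epsilon=0$, this is the full estimate. For $\epsilon>0$, Step~4
recovers the sharper constant $C_T$. Its key inequality
\eqref{eq:quadratic} is a dual form of the entropy dissipation bound in which
all derivatives fall on the test function. This is why the generated laws
need no regularity.

The argument depends on using the exact score, which makes the marginals of
$\PP$ explicit. We have not treated the results of \cite{LZ} on approximate
scores or on the limiting weights for $\epsilon=1$.

\end{document}
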